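# On Representing Lists of Direct Causes by Natural Conditional Functions: Three Values Always Suffice, Two Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract:** The graphoid generated by a finite list of direct causes is known to be the independence relation of some natural conditional (or ranking) function, if the ranges of the variables may be freely chosen. The paper determines how many values per variable are needed to serve all lists. Three suffice, with conditional ranks 0 and 1 only, and one explicit rule works for every list. The same rule yields a strictly positive probability measure with the same independencies. Two values do not always suffice, even if the ranks are real and no variable has more than two direct causes. Here ranks differ from probabilities, for which two values are always enough.

In 1994, Wolfgang Spohn took stock of what was known about conditional independence, both for probability measures and for his natural conditional functions, or NCFs. The completeness result he singled out was his Theorem 9, which rests on Geiger and Pearl (1990) and Hunter (1991). It says that each list of direct causes has a model of either kind in which exactly the graphoid consequences of the list hold. He also expected binary variables to be enough for completeness proofs about NCFs, since NCFs escape the special law (B) that binds binary variables in probability theory.

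On the probabilistic side much has since been settled. The general implication problem is undecidable (Li 2023; Kühne and Yashfe 2022), which makes the causal case the more valuable. For that case Meek (1995) showed that the finite ranges of the variables may be prescribed at will, as long as each has at least two values. For NCFs, Studený (1995) showed that the representable independence relations are closed under intersection. So one may build a model for each dependency and combine them all, but the ranges then grow with the number of dependencies. I know of no earlier bound on the ranges that is independent of the number of variables.¹

I shall show that there is such a bound, and that the best one is three. The results are explained first, and the longer proofs are given in the appendix.

Let I be a set of n variables, each with a finite range of at least two values. A *world* assigns a value to each variable, and a *K-state* does so for the variables in K ⊆ I.

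**Definition 1:** An *NCF* is a function κ from the worlds into the natural numbers with minimum 0. The rank of a state is the least rank of a world extending it. For disjoint K, L, M ⊆ I, we write K ⊥_κ L / M iff

κ(k,l,m) + κ(m) = κ(k,m) + κ(l,m)

for all K-states k, L-states l, and M-states m. *Real-valued NCFs* are defined likewise, with nonnegative real ranks.

The relation ⊥_κ is a *graphoid*: it satisfies symmetry, trivial independence, decomposition, weak union, contraction, and intersection. So does conditional independence ⊥_P for a strictly positive measure P (Spohn 1994, Theorems 4 and 5).

**Definition 2:** Let X₁, …, Xₙ be the variables in temporal order. A *list of direct causes* is a set D of pairs ⟨Xᵢ, Xₖ⟩ with i < k. The graphoid ⊥_D *generated* by D is the least one containing

Xₖ ⊥ Xᵢ / {X₁, …, Xₖ₋₁} − {Xᵢ}

for all i < k with ⟨Xᵢ, Xₖ⟩ ∉ D. An NCF or a measure *represents* D iff its independence relation is ⊥_D.

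I treat D as a directed acyclic graph. A *root* has no parents, and a *sink* has no children. An inner vertex of a path is a *collider* if both adjacent arrows point at it. Two variables X, Y ∉ Z are *d-connected* given Z if some path between them has all its non-colliders outside Z, while each of its colliders is in Z or has a descendant in Z. I use the following known fact:² K ⊥_D L / M holds iff no member of K is d-connected to a member of L given M.

The theorem to be improved is

**Theorem 1** (Spohn 1994, Theorem 9): For suitable ranges of the variables, each list of direct causes is represented by a probability measure and by an NCF.

Call κ a *network* on D if it is a sum of tables κ_V(v | π), one for each variable V. Here π is the state of the parents of V, and the *conditional ranks* κ_V(v | π) have minimum 0 over v for each π. An NCF is a network on D iff each variable is independent of its other predecessors given its parents. Hence a function representing D must be a network on D, and every NCF which is a network on D has all the independencies in ⊥_D.

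The difficulty is to avoid further independencies. For probabilities, Meek's argument shows that almost any choice of tables avoids them. This is false for ranks. Suppose that a binary root H is the only parent of X and of Y, and that the rank of H = 1 exceeds the sum of all the other table entries. Then H = 1 never attains the minimum defining κ(x,y). So X and Y are independent, and they remain so under all small changes of the tables. A model must therefore be designed.

**Definition 3:** Let each variable take the values 0, 1, 2. A variable is *unexplained* in a world iff its value is not 0 and none of its parents has the value 2. The NCF κ_D assigns to each world the number of variables unexplained in it.

One may read 0 as "nothing happens", 1 as "something happens which explains nothing further", and 2 as "something happens which can explain its effects".³ Since the value 0 never costs anything, κ_D is a network on D.

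**Theorem 2:** For each list D of direct causes, κ_D represents D. More generally, let any finite ranges be prescribed, with at least three values for each variable having both a parent and a child, and at least two for the others. Then D is represented on these ranges by an NCF whose conditional ranks are all 0 or 1, and whose values are therefore at most n.

The bound n has the right order, whatever the ranges. For let D consist of ⌊n/2⌋ disjoint pairs. In a representing NCF each pair is dependent, and so has a state of rank at least 1. The pairs are mutually independent, so some world has rank at least ⌊n/2⌋.

The probabilistic half of Theorem 1 comes from the same rule. For 0 < ε < 1, let P_ε be the measure under which V takes the value v, given its predecessors, with probability proportional to ε^{κ_V(v | π)}, where the κ_V are the tables of κ_D.

**Theorem 3:** If 0 < ε < 81⁻ⁿ, the strictly positive measure P_ε represents D.

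Indeed, P_ε has all the independencies in ⊥_D by construction. The normalizing constants lie between 1 and 3, and there are 3ⁿ worlds. So each state s satisfies

3⁻ⁿ ε^{κ_D(s)} ≤ P_ε(s) ≤ 3ⁿ ε^{κ_D(s)}.

If an equation of Definition 1 fails for κ_D, its sides differ by at least 1. The corresponding product equation for P_ε would then require ε ≥ 81⁻ⁿ. Thus Theorem 3 follows from Theorem 2.

In view of Meek's theorem, one might take the third value for a mere convenience. It cannot be dispensed with.

**Theorem 4:** There is a finite list of direct causes, in which no variable has more than two direct causes, that is not represented by any NCF on binary variables, not even by a real-valued one.

So binary NCFs have a special law after all. For the list D of Theorem 4, it says that if all the statements in ⊥_D hold, then so does at least one statement outside ⊥_D. Like (B), this law has a disjunctive conclusion. It fails for ternary NCFs by Theorem 2, and for strictly positive measures on binary variables by Meek's theorem.

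The reason behind Theorem 4 is that a dependency given Z need only show itself in some Z-state, and that different dependencies may make conflicting demands on this state. For a function F on {0,1}², put

ΔF = F(0,0) + F(1,1) − F(0,1) − F(1,0).

Then ΔF = 0 iff F is the sum of a function of its first and a function of its second argument.

**Definition 4:** A *test* in D is a triple (X, Y / Z) such that X and Y are d-connected given Z. For a real-valued network κ on binary variables, a *binary network* for short, the test *fails at* the Z-state z iff ΔF = 0 for F(x,y) = κ(x,y,z).

Thus X ⊥_κ Y / Z holds iff the test fails at every Z-state. The first demand is that the conditioning states cannot all be taken from one world.

**Theorem 5:** There is a list D₀, with at most two parents per variable, such that for each binary network on D₀ and each world c, some test (X, Y / Z) fails at the restriction of c to Z.

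The second demand is that some pattern of conditioning values must be avoided.

**Theorem 6:** There is a list E with 24 roots, and at most two parents per variable, that has the following property. For each binary network on E there are two roots X, Y, a state q of the set Q of the other 22 roots, and a sink R such that (X, Y / Q ∪ {R}) is a test which fails at (q,r) for both values r of R.

Theorem 4 results from joining many tests of both kinds in series. The second kind keeps the values from alternating often along a row of copies of D₀. They are then constant over a long stretch, and this is what the first kind forbids.

To sum up, three is the least number of values per variable for which the NCF half of Theorem 1 holds for all lists, whereas for probabilities the number is two. The list constructed for Theorem 4 is very large, because Ramsey's theorem is used. I do not know how small such a list can be.

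## Appendix

In computing the rank of a state, I call its variables *observed* and all others *hidden*. Hidden variables without observed descendants may be deleted: minimizing over them in reverse temporal order turns their tables into 0.

*Proof of Theorem 2:* By decomposition it suffices to show that X ⊥ Y / Z fails for κ_D whenever X and Y are d-connected given Z. The observed set is O = Z ∪ {X,Y}.

For V ∈ O, let A(V) be the set of hidden variables from which a directed path leads to V through hidden variables only. Say that V, V′ ∈ O *share* if A(V) ∩ A(V′) ≠ ∅. Say that V *feeds* V′ if a directed path with hidden inner vertices leads from V to V′.

(a) *Given an O-state, let T be the set of observed variables that have a nonzero value and are not fed by an observed variable with value 2. The rank of the state is the least number of sets needed to cover T, where each set is either a singleton or of the form {V ∈ T : H ∈ A(V)} for a hidden H.*

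Take any world extending the state. Starting from V ∈ T, pass to a parent with value 2 for as long as there is one. By the definition of T, no other observed variable is met. So we stop at an unexplained variable which is V itself or belongs to A(V). The unexplained variables thus provide a cover.

Conversely, take a cover. Give the value 2 to each hidden H used in it, and to the hidden variables on paths from H to the members of its set. Do the same along the feeding paths that start at observed variables with value 2. Give all other hidden variables the value 0. Then only the chosen H and the chosen singletons can be unexplained. This proves (a).

Now let Γ be the undirected graph on O in which two variables are adjacent if they share, or if one of them is X or Y and feeds the other.

(b) *X and Y are connected in Γ.*

Take a d-connecting path. At each collider outside Z, insert a detour down a directed path to the first member of Z on it, and back. We get a walk whose inner vertices are in Z exactly where they occur as colliders.⁴ Pass to a subwalk between X and Y with neither of them in its interior, and cut it at its colliders.

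Each part has hidden inner vertices and no collider, so all its arrows point away from one of its vertices. If this is an inner vertex, the two ends coincide or share. If it is an end, that end is not a collider of the walk, so it is X or Y, and it feeds the other end. This proves (b).

Let X = Z₀, Z₁, …, Zₖ, Zₖ₊₁ = Y be a shortest path in Γ. Give Z₁, …, Zₖ the value 1 and the rest of Z the value 0. We shall let X and Y each vary between 0 and one other value, its *on-value*, and show that the resulting four ranks have Δ ≠ 0. This refutes the independency.

Suppose k = 0. If X and Y share, let both on-values be 1. Otherwise one feeds the other; give the former the on-value 2 and the latter the on-value 1. By (a), the rank is 0 when both are 0, and 1 in the other three cases. So Δ = −1.

Suppose k ≥ 1. As the path is shortest, only consecutive members of it can share, X can feed no member but Z₁, and Y no member but Zₖ. Consecutive members of Z₁, …, Zₖ do share. A run of m consecutively sharing members therefore needs exactly f(m) = ⌈m/2⌉ covering sets. In particular, the rank for X = Y = 0 is f(k).

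If X shares with Z₁, let its on-value be 1 and put σ = 1. Switching X on then lengthens the run by one. Otherwise X feeds Z₁; let its on-value be 2 and put σ = −1. Switching X on then removes Z₁ from T and adds X, which needs a covering set of its own. Define the on-value of Y and the sign τ in the same way. The extra covering sets cancel in Δ, and so

Δ = f(k) + f(k+σ+τ) − f(k+σ) − f(k+τ).

This also holds for k = 1 and σ = τ = −1, where X and Y remove the same variable, because f(−1) = f(0). Since f(m) = m/2 + (1 − (−1)ᵐ)/4, we obtain Δ = (−1)ᵏ⁺¹ ≠ 0. Thus κ_D represents D.

In these states, and in the minimizing worlds constructed in (a), only variables with a parent take the value 1, and only variables with a child take the value 2. The proof therefore survives the restriction of the roots to {0,2} and of the remaining sinks to {0,1}. Finally, map each prescribed range onto the range so obtained, and give each world the rank of its image. Then each state has the rank of its image, and the independence relation is unchanged. ∎

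*Proof of Theorem 5:* Put g(t) = min(0,t). Let F(x,y) = g(s(x) + t(y)) on {0,1}², and let λ and μ be the least and the greatest of the four arguments of g. Then:

(∗) if ΔF ≠ 0, then λ < 0 < μ and |ΔF| ≤ −λ.

The first claim holds because g is linear on either side of 0. For the second, the other two arguments ν, ν′ have the sum λ + μ. So concavity gives |ΔF| = g(ν) + g(ν′) − g(λ) − g(μ) ≤ −λ.

The roots of D₀ are the 31 points and the 31 lines of the projective plane of order 5. Each line has six points, and two lines have exactly one point in common. For each point p and each line ℓ through p, there are three sinks with parents p and ℓ. There are no other variables.

Suppose that for some binary network and some world c no test fails at c. Rename the values so that c is 0 everywhere. Throughout, conditioning variables take the value 0, and additive constants are dropped.

A line ℓ with value b contributes β_ℓ·b to the rank, for some real β_ℓ. An observed sink e, whose point has value a and whose line has value b, contributes u_e·a + b·s_e(a), for some real u_e and some function s_e on {0,1}. For each incident pair p, ℓ, choose two of its three sinks, e and f, such that s_e and s_f are both nondecreasing or both nonincreasing. The two values of β_ℓ + s_e(a) + s_f(a) are then

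lo(p,ℓ) = β_ℓ + min s_e + min s_f,  hi(p,ℓ) = β_ℓ + max s_e + max s_f.

Let p′ be another point of ℓ, with chosen sinks e′ and f′. In the test (p, p′ / {e,e′}) the rank is g(β_ℓ + s_e(a) + s_e′(a′)), apart from terms depending on a alone or on a′ alone. Call its Δ-value δ_e, and define δ_f likewise. Both are nonzero. Applying (∗) to each and adding, we get

(1) hi(p,ℓ) + hi(p′,ℓ) > 0,

(2) |δ_e| + |δ_f| ≤ −lo(p,ℓ) − lo(p′,ℓ).

Let p_ℓ be a point of ℓ with maximal lo(p,ℓ). Call an incident pair (p,ℓ) *good* if p ≠ p_ℓ and hi(p,ℓ) > 0. By (1), each line is in at least four good pairs. For a good pair, (2) shows that one of the two tests between p and p_ℓ has

0 < |Δ| ≤ −lo(p,ℓ).

Select such a test for each good pair.

As there are equally many points and lines, some point p forms good pairs with four lines ℓ₁, …, ℓ₄. Put dᵢ = −lo(p,ℓᵢ), and number the lines so that 0 < d₁ ≤ d₂ ≤ d₃ ≤ d₄. Let X and Y be the points p_ℓ of ℓ₁ and of ℓ₂. They are distinct, because these lines meet only in p.

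Let Z consist of the sinks of the selected tests for (p,ℓ₁) and (p,ℓ₂), the two chosen sinks of each of (p,ℓ₃) and (p,ℓ₄), and any subset of {ℓ₃,ℓ₄}. For each of the four subsets, (X, Y / Z) is a test, by the path through ℓ₁, p, and ℓ₂.

Minimize over the hidden lines. The coefficient of the value a of p then has the form γ + t₁(x) + t₂(y). Here |tᵢ(1) − tᵢ(0)| ≤ dᵢ, and only γ depends on the subset. Minimizing over a leaves g(γ + t₁(x) + t₂(y)), apart from terms in x alone or y alone. By (∗), all four values of −γ lie in one open interval of length at most d₁ + d₂.

On the other hand, hiding ℓ₃ instead of observing it adds the term g(β + s_e(a) + s_f(a)) belonging to (p,ℓ₃). As this pair is good, the two values of that term are −d₃ and 0. So γ changes by ±d₃. In the same way, and independently, hiding ℓ₄ changes γ by ±d₄. Hence two of the values of γ differ by d₃ + d₄ ≥ d₁ + d₂, a contradiction. ∎

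*Proof of Theorem 6:* A *cell* consists of three roots A, B, C and three further variables: V with parents A, C; V′ with parents B, C; and V″ with parents V, V′. The list E has eight disjoint cells. In addition, for each way of choosing one non-root Uᵢ from each cell, it has a separate complete binary tree with leaves U₁, …, U₈ and arrows pointing away from the leaves. The tree ends in a sink R. One parent W of R descends from U₁, …, U₄, and the other, W′, from U₅, …, U₈.

Fix a binary network. For a non-root U of a cell and a state q of the roots of that cell, let ρ(U,q) be the pair of ranks κ(U = u, q) − κ(q), for u = 0, 1. Its minimum is 0.

(c) *Each cell has a non-root U and two root states q, q′ such that ρ(U,q) ≤ ρ(U,q′) in both components, and q, q′ differ in exactly one root, which is an ancestor of U.*

Two such pairs are incomparable only if each has exactly one zero and the zeros are in different places. So if (c) is false, each non-root has, for each q, a unique value of rank 0 given q, and this value changes whenever one of its ancestral roots does. Change A, B, and C in turn. The values for V and V′ change twice, and that for V″ three times. But the latter is the value to which the table of V″ assigns 0 given the former two. This contradiction proves (c).

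In the i-th cell choose Uᵢ according to (c). Call the two states *low* and *high*, and let Xᵢ be the root in which they differ. Consider the tree on these Uᵢ.

For j = 0, …, 4, make the first j of the cells 1, …, 4 high and the others low. The ranks of the two values of W, given the roots, arise from the ρ(Uᵢ,·) by addition of fixed tables and minimization. They are therefore nondecreasing in j, and the value with rank 0 for j = 4 has rank 0 for all j. Name this value 0, and let θ₀ ≤ … ≤ θ₄ be the ranks of the other value. Define θ′₀ ≤ … ≤ θ′₄ for W′ in the same way. Given the roots, the rank of R = r is then F_r(θⱼ, θ′ₖ), where

F_r(θ,θ′) = min { wθ + w′θ′ + κ_R(r | w,w′) : w, w′ ∈ {0,1} }.

(d) *For each r there is a line of slope 1 or −1 such that, on each of its two closed sides, F_r is the sum of a function of θ and a function of θ′.*

Up to a constant, write κ_R(r | w,w′) = αw + α′w′ + Jww′. With s = θ + α and s′ = θ′ + α′ we have F_r = min(0, s, s′, s + s′ + J). If J ≥ 0, this equals g(s) + g(s′ + J) for s ≤ s′, and g(s + J) + g(s′) for s ≥ s′. If J < 0, replace w′ by 1 − w′. This reverses the signs of J and θ′ and adds a term depending on θ′ alone. So (d) follows.

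Consider the 16 rectangles [θⱼ₋₁, θⱼ] × [θ′ₖ₋₁, θ′ₖ] for 1 ≤ j, k ≤ 4. By (d), the values of F_r at the corners of a rectangle can have Δ ≠ 0 only if the line meets its interior. The line meets at most seven interiors, since j + k or j − k changes strictly monotonically from one to the next. The two values of r thus account for at most 14 rectangles.

Take a remaining rectangle (j,k), and put X = Xⱼ and Y = X₄₊ₖ. In each group of four cells, make the cells before that of X or Y high and those after it low. In the cells of X and Y, give the other two roots the values common to the low and the high state. This defines q. The four states of X and Y correspond to the corners of the rectangle, so Δ = 0 for both r. The directed paths from X and Y to R show that we have a test. ∎

Call (X, Y, q, R) a *witness*. The tables of the roots play no part in whether something is a witness, since each depends on one variable only.

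*Proof of Theorem 4:* Let h be the number of variables of D₀ and t the number of its tests. Put

b = 42h + 1,  m = bt,  s = 2h·m²².

The list D is built as follows, for a number N to be fixed shortly.

- Take N disjoint copies of D₀, and write Vⁱ for the i-th copy of V.
- For each variable V of D₀ and each set of 24 indices, attach a new copy of E whose roots are the corresponding Vⁱ, in increasing order of i.
- For any two variables in different copies of D₀, add a sink having these two as parents, their *link*.

This graph is acyclic, and no variable has more than two parents.

Given a binary network on D, color each index i by the record of which tests fail at which states in the i-th copy of D₀. Color each set of 24 indices by a choice, for every V, of a witness for the attached copy of E. The numbers of colors are bounded independently of N and of the network. By the pigeonhole principle and Ramsey's theorem,⁵ we can fix N so large that there are always m + (m+1)s indices on which both colorings are constant.

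Now fix a binary network κ on D, and use only such indices. We shall find a test which fails at every state. Each V now has a single witness, which specifies two of the 24 positions, a binary word of length 22 for the others, and a sink of E.

Designate m of the indices as *main*, leaving s *spare* indices in each gap between them, and s at either end. Divide the main indices into b consecutive *blocks* of length t. Within each block, assign the t tests of D₀ to the t indices. We form *pieces* of two kinds, each with two *ends*.

(i) For each main index i, with test (X, Y / Z), observe the copy Zⁱ of Z. The ends are Xⁱ and Yⁱ.

(ii) For each V, let O_V be the set of main indices i at which Vⁱ is observed. Complete each 22-element subset of O_V by two hitherto unused spare indices, so that these occupy the two positions specified by the witness for V. In the copy of E attached to V and these 24 indices, observe the specified sink. The ends are the copies of V at the two spare indices.

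There are at most h·m²² pieces of kind (ii), so no gap runs out of spare indices.

Arrange all the pieces in a row, with ends (S₁,T₁), …, (Sₚ,Tₚ). For each j < p, observe the link of Tⱼ and Sⱼ₊₁. Let Z\* be the set of all the variables observed so far.

Each piece contains a path between its ends which is d-connecting given Z\*, and these paths are disjoint. Join them through the links. The links are observed colliders, and their parents are non-colliders outside Z\*. So (S₁, Tₚ / Z\*) is a test.

Fix any Z\*-state, and minimize κ over all the remaining variables except the ends. Different pieces have only members of Z\* in common. The result therefore has the form

F₁(s₁,t₁) + G₁(t₁,s₂) + F₂(s₂,t₂) + … + Fₚ(sₚ,tₚ),

where the Gⱼ are the tables of the links. For a piece of kind (i), Fⱼ is the rank function of its test within its copy of D₀. For a piece of kind (ii), Fⱼ is the rank function of the witness test in E, up to terms in one end alone, which come from the two spare copies of D₀.

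If ΔFⱼ = 0 for some j, the sum splits at that piece. Its minimum over the intermediate ends is then a function of s₁ plus a function of tₚ, and our test fails at the given state. It remains to find such a j.

For each V, read the observed values of Vⁱ along O_V. Suppose that one of these sequences changes its value at least 43 times. Then it has at least 44 runs, and so contains every binary word of length 22 as a subsequence. In particular it contains the word of the witness for V. The corresponding piece of kind (ii) has ΔFⱼ = 0, whatever the value of its sink.

Otherwise there are at most 42h changes altogether, and so one of the b blocks has no change inside it. Hence there is a world c of D₀ which agrees with all the observed values in the copies belonging to that block. Apply Theorem 5 to c and any one of these copies. Some test fails at c there, and since the copies have the same color, it fails at c in each of them. This test is assigned to one of the indices of the block, and that piece of kind (i) has ΔFⱼ = 0.

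Thus S₁ ⊥_κ Tₚ / Z\* holds, although S₁ and Tₚ are d-connected given Z\*. So no binary network on D represents D, and hence no real-valued NCF on binary variables does. ∎

## Notes

¹ For independence structures not generated by causal lists, binary ranges are a real restriction for probabilities too. Šimeček (2027) determines the structures of four binary variables.

² Verma and Pearl (1990) identify d-separation with the semi-graphoid generated by a list of total causes. Spohn (1994), in Theorem 8 and the argument leading to Theorem 9, identifies this with the graphoid generated by the corresponding list of direct causes.

³ The rule is a ranking relative of the noisy OR-gate (Pearl 1988). Measuring an explanation by the size of a cover, as in step (a) of the appendix, goes back to Reggia, Nau, and Wang (1983). What matters here is the separation of the values 1 and 2. It lets an observed variable call for an explanation without explaining away its own effects.

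⁴ This passage from paths to walks is standard; see Shachter (1998).

⁵ For all positive integers k, c, M there is an N such that, whenever the k-element subsets of an N-element set are colored with c colors, some M-element subset has all its k-element subsets in one color (Ramsey 1930).
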